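# On the Delaunay Geometry of Score Smoothing in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model driven by the exact empirical score can only return its training set. Chen (2026) showed that, for equally spaced data on a line, a smoothed score fills the gaps between neighbors. We ask which points get interpolated when the data are not on a line, so that "neighbor" has no obvious meaning. When smoothness is measured by the Lipschitz constant of the denoiser, the answer is the Delaunay complex. For every finite training set in $\mathbb R^d$ and every Lipschitz bound above one, the exact score matching minimizer among gradients of convex potentials converges, as the noise vanishes, to an explicit piecewise linear map determined by this complex. The limiting denoising trajectories are straight lines from the Voronoi diagram to the Delaunay faces, and we compute the distribution they generate. In Chen's scaling we also identify the limit of all asymptotically optimal Lipschitz denoisers, with no gradient assumption. For equally spaced data on a circle, these generate along the sides of the inscribed regular polygon.

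## 1 Introduction

Score-based diffusion models are trained to fit the *empirical score function* (ESF), yet a perfect fit reproduces the training data (Baptista et al., 2025). What such a model creates is therefore decided by how it fails to fit.

Chen (2026) studied one such failure, smoothing, for equally spaced collinear data. There, a *Smoothed piecewise linear ESF* (Smoothed PL-ESF) nearly solves a regularized score matching problem, and it moves samples along straight trajectories onto the segments between consecutive data points. The same paper reports an experiment that its theory does not cover: networks trained on points of a circle generate a polygon.

On a line, it is clear in advance which points should be joined. In $\mathbb R^d$ there are exponentially many candidate subsets, and neither the loss nor the regularizer mentions any of them. So what is the Smoothed PL-ESF of an arbitrary training set, and which subsets does it interpolate?

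We answer this with a Lipschitz bound on the denoiser as the regularizer. Our contributions are:

1. We determine the small-noise limit of the **exact** constrained minimizer among gradients of convex functions, for **every** finite training set in every dimension (Theorem 1). It is given by the Delaunay complex and reduces to the Smoothed PL-ESF on a line.
2. In the scaling of Chen (2026), we determine the optimal loss and the local shape of **every** asymptotically optimal denoiser, with or without the gradient assumption (Theorem 2).
3. We solve the limiting dynamics and prove that the dynamics of the minimizers converge to it (Theorem 4). We then derive the generated distribution, its distance to a curved data manifold, and the polygon.

Earlier explicit solutions of smoothness-regularized score matching need special data: collinear points (Chen, 2026), or orthogonal points and certain simplices (Zeno et al., 2025). We do not even assume general position.

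Section 2 fixes the setting. Section 3 treats the variational problem, Section 4 the dynamics, and Section 5 curved data. Related works are discussed in Appendix A, and the remaining appendices contain the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$, $Z\sim\mathcal N(0,I_d)$, $\mathbb B(y,r)$ for a closed ball, and $P_K$ for the projection onto a closed convex set $K$. A convex function $\psi$ has conjugate $\psi^*$ and subdifferential $\partial\psi$.

## 2 Background

Let $S=\{y_1,\dots,y_n\}\subset\mathbb R^d$ consist of $n\ge2$ distinct points. Let $g_k$ be the density of $\mathcal N(y_k,tI_d)$ and $p_t^{(n)}=\frac1n\sum_kg_k$. A *denoiser* $D_t$ defines the score estimator $s_t(x)=(D_t(x)-x)/t$ and the probability flow ODE (Song et al., 2021)

$$\frac{dx_t}{dt}=-\frac12s_t(x_t)=\frac{x_t-D_t(x_t)}{2t},\tag{1}$$

which is run backward from a time $t_0$. The denoising loss is

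$$J_t(D)=\frac1n\sum_{k=1}^n\mathbb E\,|D(y_k+\sqrt tZ)-y_k|^2 .\tag{2}$$

The score matching loss $L_t^{(n)}[s]=t\,\mathbb E_{p_t^{(n)}}|s-\nabla\log p_t^{(n)}|^2$ equals $J_t(D)/t$ minus a term independent of $D$ (Vincent, 2011). That term is exponentially small in $1/t$, as one sees by inserting the nearest-point map into (2).

For $S=\{\pm1\}$ and $\theta\in(0,1)$, the Smoothed PL-ESF has the denoiser

$$x\mapsto\max\big(-1,\min(1,x/(1-\theta))\big).\tag{3}$$

For $n$ equally spaced points, this ramp is repeated in each gap. The penalty $\int|s''|$ used by Chen (2026) then equals $2(n-1)/(t(1-\theta))$, which is $2(n-1)/t$ times the Lipschitz constant of the denoiser. The two measures of smoothness thus agree on this family, and we carry the Lipschitz constant to higher dimensions.

## 3 Score smoothing for an arbitrary training set

Let $V_k$ be the Voronoi cell of $y_k$. For $c\in\mathbb R^d$, let $\sigma(c)$ be the convex hull of the training points nearest to $c$. The sets $\sigma(c)$ are the *Delaunay faces*. They form a polyhedral complex whose relative interiors partition $\operatorname{conv}S$. The *dual face* $\sigma^*$ is the intersection of the Voronoi cells of the vertices of $\sigma$. The affine hulls of $\sigma$ and $\sigma^*$ are orthogonal, have complementary dimensions, and meet at the circumcenter $o_\sigma$.

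Fix $\theta\in(0,1)$. Every $x\in\mathbb R^d$ has a unique decomposition (Appendix B.1)

$$x=(1-\theta)u+\theta c,\qquad u\in\sigma(c).\tag{4}$$

We call $\hat D_\theta(x):=u$ the *Delaunay denoiser*. Let $\Pi_\sigma$ be the orthogonal projection onto the directions of $\sigma$. On the polyhedron $(1-\theta)\sigma+\theta\sigma^*$, the associated score is

$$\hat s_{t,\theta}(x)=\frac1t\Big[\frac{\theta}{1-\theta}\Pi_\sigma-(I-\Pi_\sigma)\Big](x-o_\sigma).\tag{5}$$

For $S=\{\pm1\}$ this gives (3), and for equally spaced collinear data it is the Smoothed PL-ESF.

### 3.1 Score smoothing via a Lipschitz bound

Let $\mathcal L_\theta$ be the class of all $\frac1{1-\theta}$-Lipschitz maps $\mathbb R^d\to\mathbb R^d$. Let $\mathcal D_\theta\subset\mathcal L_\theta$ consist of those that are gradients of convex functions. Every exact Gaussian denoiser is such a gradient, since its Jacobian is a posterior covariance divided by $t$. Consider

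$$D^*_{t,\theta}:=\operatorname*{arg\,min}_{D\in\mathcal D_\theta}J_t(D).\tag{6}$$

**Theorem 1.** *For every finite $S\subset\mathbb R^d$ and every $\theta\in(0,1)$, the minimizer (6) exists and is unique, and*

$$D^*_{t,\theta}\longrightarrow\hat D_\theta\qquad\text{locally uniformly on }\mathbb R^d\text{ as }t\to0 .$$

This does not follow from a comparison of loss values. The minimal loss is exponentially small, and its leading order is set by the closest pairs of training points. The theorem also identifies the minimizer in regions whose weight is exponentially smaller still.

**Outline of proof** (full proof in Appendix B). Each $D\in\mathcal D_\theta$ is a proximal-type map of a convex function $\psi$. Raising $\psi$ and integrating by parts gives a variational inequality. At small $t$, the $k$-th term of this inequality has a definite sign wherever $D(x)$ is away from $y_k$. Affine test functions then show that the limiting $\psi$ is the convex envelope of its values on $S$, which yields a weighted Delaunay complex. A second test function, which raises $\psi$ by a constant around the points of largest weight, shows that all weights are equal. $\square$

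### 3.2 The scaling $\theta_t=\kappa\sqrt t$

Chen (2026) takes $\theta_t=\kappa\sqrt t$, so that $L_t^{(n)}$ stays of order one. In this scaling we can treat both classes. For an antisymmetric matrix $b=(b_{kl})$, put

$$h_{kl}(c)=|c-y_k|^2-|c-y_l|^2,\qquad K_k(b)=\{c:\ h_{kl}(c)\le b_{kl}\ \ \forall l\},$$

$$\mathcal E(b)=\frac{\kappa^2}n\sum_k\mathbb E\operatorname{dist}^2\big(y_k+Z/\kappa,\ K_k(b)\big).$$

Thus $K_k(0)=V_k$. For the class $\mathcal L$, let $\mathcal B$ be the space of all antisymmetric matrices. For the class $\mathcal D$, let it consist of those of the form $b_{kl}=\omega_k-\omega_l$. A family $(D_t)$ in $\mathcal L_{\theta_t}$ or in $\mathcal D_{\theta_t}$, measurable in $t$, is *asymptotically optimal* if its loss $L_t^{(n)}$ exceeds the minimum over that class by $o(1)$ as $t\to0$.

**Theorem 2.** *Fix $\kappa>0$ and either class.*

1. *The minimal loss tends to $\min_{\mathcal B}\mathcal E$. All minimizers of $\mathcal E$ have the same cells $K_k$. Every asymptotically optimal family satisfies, locally uniformly in $z$,*
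$$\frac{D_t(y_k+\sqrt tz)-y_k}{\theta_t}\longrightarrow\xi_k(z):=w-P_{K_k}(w),\qquad w=y_k+z/\kappa .\tag{7}$$
2. *If $S$ is collinear, or is the vertex set of a regular polygon, then $K_k=V_k$ and $(\hat D_{\theta_t})$ is asymptotically optimal.*
3. *For every $S$, the cells $K_k$ converge locally to $V_k$ as $\kappa\to\infty$.*

The proof is in Appendix C. For collinear data with arbitrary gaps $2\Delta_1,\dots,2\Delta_{n-1}$, it gives the limiting loss $\frac1n\sum_iF(\kappa\Delta_i)$, where $F(a)=2\mathbb E(Z_1-a)_+^2$ is the function in Chen's analysis. Part 3 shows that the Voronoi cells appear even without a convex potential.

## 4 Denoising dynamics and the interpolated faces

The straight trajectories found by Chen (2026) persist for all training sets.

**Proposition 3.** *Let $\theta_0:=\kappa\sqrt{t_0}<1$, and decompose $\hat x_{t_0}=(1-\theta_0)u+\theta_0c$ as in (4). The solution of (1) with $D_t=\hat D_{\theta_t}$ is*

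$$\hat x_t=(1-\theta_t)u+\theta_tc .\tag{8}$$

*In particular, $\hat x_0=\hat D_{\theta_0}(\hat x_{t_0})$.*

Indeed, in the variable $\theta$, equation (1) reads $\theta\,dx/d\theta=x-D(x)$. Along (8) we have $\hat D_\theta(x)=u$, so both sides equal $\theta(c-u)$.

The ODE is singular at $t=0$, so convergence of denoisers does not by itself give convergence of samples. The next result, proved in Appendix D, closes this gap.

**Theorem 4.**

1. *Fix $\theta_0\in(0,1)$ and let $t_0=\theta_0^2/\kappa^2$. Let $x_t$ solve (1) with the exact minimizers $D^*_{t,\theta_t}$ and $x_{t_0}=\hat x_{t_0}$. Then $\sup_{0<t\le t_0}|x_t-\hat x_t|\to0$ as $\kappa\to\infty$, uniformly over bounded sets of starting points.*
2. *Fix $\kappa$ and an asymptotically optimal family in either class. Start (1) at $x_{t_0}=y_k+\sqrt{t_0}z$, and let $x_0$ be any limit point of $x_t$ as $t\to0$. Then $(x_0-y_k)/\theta_0\to\xi_k(z)$ as $t_0\to0$.*

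Part 1 describes the flow from every starting point, including rare ones. Part 2 describes typical samples, a positive fraction of which are new.

**The generated distribution.** Start (8) from $\hat x_{t_0}=y_k+\sqrt{t_0}Z$ with $k$ uniform, and let $\hat p_0$ be the law of $\hat x_0$. For a face $\sigma$, set

$$r_\sigma=\min_{c\in\sigma^*}\operatorname{dist}(c,S).$$

This is the radius of the smallest empty sphere through the vertices of $\sigma$. It is also the value at which $\sigma$ enters the alpha complex (Edelsbrunner and Mücke, 1994).

**Proposition 5.** *On the relative interior of each $m$-dimensional Delaunay face $\sigma$, the law $\hat p_0$ has the positive density*

$$u\mapsto(1-\theta_0)^m\theta_0^{\,d-m}\int_{\sigma^*}p^{(n)}_{t_0}\big((1-\theta_0)u+\theta_0c\big)\,d\mathcal H^{d-m}(c)\tag{9}$$

*with respect to the Hausdorff measure $\mathcal H^m$. Moreover $\hat p_0(\operatorname{relint}\sigma)\le\mathbb P(|Z|\ge\kappa r_\sigma)$, and for fixed $\theta_0$,*

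$$\lim_{\kappa\to\infty}\kappa^{-2}\log\hat p_0(\operatorname{relint}\sigma)=-r_\sigma^2/2 .$$

Thus copies, blends of two points and blends of several points occur side by side. As the fit improves, the faces lose their mass in the reverse order of the alpha filtration. The proofs of this proposition and of the next section are in Appendix E.

## 5 Curved data: manifold recovery and the polygon

The Delaunay complex of points on a manifold contains large faces that pass far from it. These faces are rarely visited.

**Proposition 6.** *Suppose $S$ lies in a closed set $\mathcal M$ of reach at least $\rho\in(0,\infty)$. Whenever $|Z|<\kappa\rho$,*

$$\operatorname{dist}(\hat x_0,\mathcal M)\le\frac{|Z|^2}{\kappa^2\rho}.$$

For data spacing $h$ and $\kappa\asymp1/h$, with $d$ and $\theta_0$ fixed, the sample starts at distance of order $h$ from a lower-dimensional manifold and ends within order $h^2$.

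**Corollary 7.** *Let $S$ consist of $n\ge3$ equally spaced points on the unit circle in $\mathbb R^2$, and let $\mathcal P$ be the union of the $n$ sides of their polygon.*

1. *For every $t_0<\kappa^{-2}$, we have $\hat p_0(\mathcal P)\ge1-e^{-\kappa^2/2}$, with positive density along every side.*
2. *Take any asymptotically optimal family in either class, start from $y_k+\sqrt{t_0}Z$, and let $t_0\to0$. With probability at least $1-e^{-\kappa^2/2}$, we have $\operatorname{dist}(x_0,\mathcal P)=o(\sqrt{t_0})$. With probability at least $\mathbb P(Z_1>\kappa\sin(\pi/n))$, the ratio $\operatorname{dist}(x_0,S)/\sqrt{t_0}$ has a positive limit.*

Taking $\kappa$ proportional to $n$ keeps a constant fraction of the samples new, while the chance of missing the polygon is at most $e^{-\Omega(n^2)}$. The samples follow chords rather than arcs, as in the experiment of Chen (2026).

## 6 Conclusions and limitations

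Under a Lipschitz bound, score matching selects a notion of neighbor by itself: at small noise, training points are blended when they lie on a common empty sphere.

The Lipschitz constant is one model of smoothness. We make no claim that weight decay or gradient descent selects the same function, and we report no experiments. Theorems 1, 2 and 4 are limits for a fixed training set, without rates. For non-gradient denoisers we have proved only the iterated limit of Theorem 2, and we do not know whether Theorem 1 holds with $\mathcal L_\theta$ in place of $\mathcal D_\theta$.

## A Related works

**Regularized score estimators.** Chen (2026) proves that the Smoothed PL-ESF comes within a factor $1+8\sqrt\epsilon$ of the least second-derivative penalty at loss $\epsilon$, and solves the flow of that particular function. Zeno et al. (2025) analyze minimum-norm shallow networks on orthogonal and simplex data, with the Gaussian loss replaced by an exact fit on balls. Those penalties are closer to weight decay than ours, whereas we treat arbitrary data and the flow of the true minimizers of the Gaussian loss. Ruthotto and Treister (2026) prove well-posedness of Sobolev-regularized flow matching for data in general position. Our concern is the shape of the minimizer.

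**Prescribed smoothing and sampling geometry.** Scarvelis et al. (2023) smooth the ESF directly and obtain barycenters of training points, and Farghly et al. (2025) show that such smoothing adapts to a data manifold. Baptista et al. (2025) use the Voronoi diagram to prove memorization under the exact ESF. The preprint arXiv:2612.43481 connects the terminal support of few-step samplers, built on the exact posterior mean, with the alpha complex. Here the ODE is integrated exactly, and the complex is selected by training.

**Convex and discrete geometry.** The map $\hat D_\theta$ is known as a geometric object. It is the locality-regularized reconstruction of Mueller et al. (2024), its linear pieces form the mixed complex of Edelsbrunner (1999), and its potential comes from a Lasry–Lions (1986) envelope. Our contribution is that score matching converges to it. Smooth convex potentials have been used as regularizers by Paty et al. (2020) and arise in weak optimal transport (Gozlan and Juillet, 2020). Lemma 8 below is in the spirit of the sweeping conditions of Rochet and Choné (1998).

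## B Proof of Theorem 1

### B.1 Parametrization by convex functions

For a closed proper convex function $\psi$, let

$$\Phi_\psi(x)=\max_u\Big[\langle x,u\rangle-\tfrac{1-\theta}2|u|^2-\theta\psi(u)\Big].\tag{10}$$

The unique maximizer is $D_\psi(x)=\nabla\Phi_\psi(x)$. A convex function has a $\frac1{1-\theta}$-Lipschitz gradient exactly when its conjugate is $(1-\theta)$-strongly convex (Rockafellar and Wets, 1998, Proposition 12.60). Hence $\mathcal D_\theta$ is the set of all maps $D_\psi$.

For any denoiser $D$, define $\Gamma$ by $x=(1-\theta)D(x)+\theta\Gamma(x)$. The optimality condition for (10) says that $(D_\psi(x),\Gamma(x))$ is the unique pair $(u,c)$ with $x=(1-\theta)u+\theta c$ and $c\in\partial\psi(u)$. For $D=D_\psi$, monotonicity of $\partial\psi$ gives

$$\langle D(x)-D(x'),x-x'\rangle\ge(1-\theta)|D(x)-D(x')|^2,\qquad\theta|\Gamma(x)-\Gamma(x')|\le|x-x'|.\tag{11}$$

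Following the lifting of Edelsbrunner and Seidel (1986), let $\hat\psi$ be the conjugate of $c\mapsto\max_k(\langle c,y_k\rangle-|y_k|^2/2)$. The maximizing indices are those of the points nearest to $c$, so $\partial\hat\psi^*(c)=\sigma(c)$. This proves (4) and shows that $\hat D_\theta=D_{\hat\psi}\in\mathcal D_\theta$.

Every $D\in\mathcal L_\theta$ satisfies

$$|D(y_k)-y_k|\le\sqrt{nJ_t(D)}+\sqrt{dt}/(1-\theta).\tag{12}$$

Both classes are convex and closed under locally uniform limits. So (12), Arzelà–Ascoli and the strict convexity of $J_t$ give a unique minimizer in each.

### B.2 A variational inequality

**Lemma 8.** *Let $D=D_\psi$ be the minimizer (6), and let $a:\mathbb R^d\to\mathbb R$ be convex and Lipschitz. Put*

$$f=(a-\psi)\circ D,\qquad\beta_k(x)=\frac{\langle D(x)-y_k,x-y_k\rangle}t-\operatorname{div}D(x).$$

*Then $\int\beta_kg_k=0$ for each $k$, and*

$$\sum_k\int f_+\,\beta_k\,g_k\le0.\tag{13}$$

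*Proof.* Since $\beta_kg_k=-\operatorname{div}((D-y_k)g_k)$, we have

$$\int h\beta_kg_k=\int\langle D-y_k,\nabla h\rangle g_k$$

for every $C^1$ function $h$ with $\nabla h$ of polynomial growth. Taking $h=1$ gives the first claim.

Let $\zeta=(a-\psi)_+$. For $s\in(0,1)$, the function $\psi_s=\psi+s\zeta=(1-s)\psi+s\max(\psi,a)$ is closed and convex. Fix $x$, let $H$ be the bracket in (10), and set $u=D(x)$ and $u_s=D_{\psi_s}(x)$. Strong concavity of $H$ and optimality of $u_s$ give

$$\tfrac{1-\theta}2|u_s-u|^2\le H(u)-H(u_s)\le\theta s\big(\zeta(u)-\zeta(u_s)\big)\le\theta s\zeta(u).$$

Hence $u_s\to u$ and $H(u_s)\to H(u)$ as $s\to0$. It follows that $\psi(u_s)\to\psi(u)$ and $\zeta(u_s)\to\zeta(u)$. Reinserting this in the same chain yields

$$|u_s-u|^2=o(s),\qquad\Phi_{\psi_s}(x)-\Phi_\psi(x)=-\theta sf_+(x)+o(s).$$

Both left sides are bounded in absolute value by a constant times $sf_+(x)$. The function $f_+$ grows at most linearly, because $\psi$ has an affine minorant. By optimality of $D$,

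$$0\le n\big(J_t(D_{\psi_s})-J_t(D)\big)=\sum_k\int\Big[2(\Phi_{\psi_s}-\Phi_\psi)\beta_k+|D_{\psi_s}-D|^2\Big]g_k .$$

Divide by $s$ and apply dominated convergence. $\square$

### B.3 Passing to the limit

Write $D_t=D^*_{t,\theta}=D_{\psi_t}$, normalized by $\Phi_{\psi_t}(0)=0$. We have $J_t(D_t)\le J_t(\mathrm{id})=dt$. By (12), every sequence $t\to0$ therefore has a subsequence along which $D_t\to D_0=D_{\psi_0}$ and $\Phi_{\psi_t}\to\Phi_{\psi_0}$ locally uniformly, with

$$D_0(y_k)=\Gamma_0(y_k)=y_k\qquad(k\in[n]).\tag{14}$$

We work along such a subsequence and must show that $D_0=\hat D_\theta$. By (10),

$$\theta\,\psi_t(D_t(x))=\langle x,D_t(x)\rangle-\tfrac{1-\theta}2|D_t(x)|^2-\Phi_{\psi_t}(x).$$

So $\psi_t\circ D_t\to\psi_0\circ D_0$ locally uniformly, with a uniform bound $C(1+|x|^2)$.

**Lemma 9.** *Let $a_t$ be convex and uniformly Lipschitz, with $a_t\to a_0$ locally uniformly. Put $f_t=(a_t-\psi_t)\circ D_t$ and $A=\{k:a_0(y_k)\ge\psi_0(y_k)\}$. Suppose $R>0$ is such that every $f_t$ is constant on $\mathbb B(y_k,R)$ for each $k\in A$. Then $f_0\le0$ on $\mathbb B(y_l,R)$ for each $l\notin A$.*

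*Proof.* Suppose instead that $f_0(x_1)>0$, where $l\notin A$ and $|x_1-y_l|<R$. We estimate each term of (13). Since $|f_t|+t|\beta_k|\le C(1+|x|^2)$, the part of the $k$-th integral outside $\mathbb B(y_k,R)$ is at most $e^{-(R^2-o(1))/2t}$ in absolute value.

For $k\in A$, the identity $\int\beta_kg_k=0$ lets us subtract the constant $(f_t)_+(y_k)$ from $(f_t)_+$. The integrand then vanishes on the ball, so the whole term obeys this bound.

For $k\notin A$, the condition $f_0(x)\ge0$ forces $D_0(x)\ne y_k$. By (11) and (14), $\langle D_0(x)-y_k,x-y_k\rangle$ is then positive on the compact set $\{f_0\ge0\}\cap\mathbb B(y_k,R)$. Also $\operatorname{div}D_t\le d/(1-\theta)$. By uniform convergence, for small $t$ we get $\beta_k\ge1$ almost everywhere on $\{f_t>0\}\cap\mathbb B(y_k,R)$. So the integrand is nonnegative on the ball.

For $k=l$, a neighborhood of $x_1$ contributes at least $e^{-(|x_1-y_l|^2+o(1))/2t}$. This exceeds all the negative contributions, contradicting (13). $\square$

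### B.4 The limit is a weighted Delaunay denoiser

Let $a$ be affine with $a<\psi_0$ on $S$. Apply Lemma 9 with $a_t=a$, $A=\emptyset$ and arbitrary $R$. It gives $a\le\psi_0$ on the range of $D_0$. This range is the domain of $\partial\psi_0$, which contains the relative interior of the domain of $\psi_0$. By convexity along segments, $a\le\psi_0$ everywhere. Therefore

$$\psi_0^*(c)=\max_k\big(\langle c,y_k\rangle-\psi_0(y_k)\big).$$

Set $\omega_k=|y_k|^2-2\psi_0(y_k)$ and $q_k(c)=|c-y_k|^2-\omega_k$. Then

$$\langle c,y_k\rangle-\psi_0^*(c)=\psi_0(y_k)-\tfrac12\big(q_k(c)-\min_jq_j(c)\big).\tag{15}$$

In particular, $c\in\partial\psi_0(y_k)$ exactly when $k$ minimizes $j\mapsto q_j(c)$. It remains to prove that the $\omega_k$ are all equal, for then $\psi_0$ and $\hat\psi$ differ by a constant.

### B.5 The weights are equal

Suppose that the set $A$ of indices with the largest $\omega_k$ is not all of $[n]$. Define

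$$m(c)=\tfrac12\Big(\min_{l\notin A}q_l(c)-\min_{k\in A}q_k(c)\Big).$$

Then $m(y_k)>0$ for $k\in A$. By (14), $m(y_l)\le0$ for $l\notin A$.

*Choice of a test point.* For small $\epsilon>0$, let $r_\epsilon>0$ be the minimum of $|c-y_k|$ over $k\in A$ and $m(c)\le\epsilon$, attained at $(k,c_\epsilon)$. By continuity,

$$m(c_\epsilon)=\epsilon,\qquad m\ge\epsilon\ \text{ on }\bigcup_{j\in A}\mathbb B(y_j,r_\epsilon).\tag{16}$$

The weights in $A$ are equal, so $k$ minimizes $q_j(c_\epsilon)$ over $j\in A$, and hence over all $j$. Let $l$ minimize it over $j\notin A$.

Since $r_\epsilon\le\operatorname{diam}S$, there is a sequence $\epsilon\to0$ along which $k,l$ are fixed and $c_\epsilon\to c_*$. Both $k$ and $l$ minimize $q_j(c_*)$. As $\omega_l<\omega_k$,

$$|c_*-y_l|<|c_*-y_k|=\lim r_\epsilon .$$

We can therefore fix a small $\eta\in(0,1)$ and an $\epsilon$ in the sequence such that

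$$u=(1-\eta)y_l+\eta y_k,\qquad x_1=(1-\theta)u+\theta c_*$$

satisfy $|x_1-y_l|<R:=\theta r_\epsilon$. Since $u\in\partial\psi_0^*(c_*)$, we have $D_0(x_1)=u$.

*Choice of a test function.* Let $G=\bigcup_{j\in A}\mathbb B(y_j,R)$, and for $t\ge0$ define

$$a_t(v)=\big(1-\tfrac\eta2\big)\epsilon+\max_{x\in G}\Big[\psi_t(D_t(x))+\langle\Gamma_t(x),v-D_t(x)\rangle\Big].$$

These functions are convex and uniformly Lipschitz, and they converge locally uniformly to $a_0$. The bracket equals $\langle\Gamma_t(x),v\rangle-\psi_t^*(\Gamma_t(x))$. It is at most $\psi_t(v)$, with equality at $v=D_t(x)$. Hence $f_t=(1-\eta/2)\epsilon$ on $G$, and in particular $a_0(y_j)>\psi_0(y_j)$ for $j\in A$.

For $x\in G$, equations (11), (14) and (16) give $m(\Gamma_0(x))\ge\epsilon$. By (15), it follows that $a_0(y_j)\le\psi_0(y_j)-\eta\epsilon/2$ for $j\notin A$. So $A$ is exactly the index set of Lemma 9, and that lemma gives $f_0(x_1)\le0$.

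On the other hand, $x=(1-\theta)y_k+\theta c_\epsilon$ belongs to $G$ and has $\Gamma_0(x)=c_\epsilon$. By (15), its bracket equals $\psi_0(y_k)$ at $v=y_k$ and $\psi_0(y_l)-\epsilon$ at $v=y_l$. The bracket is affine and $\psi_0$ is convex, so its value at $u$ is at least $\psi_0(u)-(1-\eta)\epsilon$. Thus $f_0(x_1)\ge\eta\epsilon/2>0$, a contradiction. This proves Theorem 1. $\square$

## C Proof of Theorem 2

**Part 1.** Write $\theta=\theta_t$ and $W_k=y_k+Z/\kappa$, so that $y_k+\sqrt tZ=(1-\theta)y_k+\theta W_k$. For $D_t\in\mathcal L_\theta$, put $U_{t,k}(w)=\Gamma_t((1-\theta)y_k+\theta w)$. Then

$$w-U_{t,k}(w)=\tfrac{1-\theta}\theta\big[D_t((1-\theta)y_k+\theta w)-y_k\big]\tag{17}$$

is $1$-Lipschitz in $w$, and

$$(1-\theta)^2J_t(D_t)/t=Q(U_t):=\frac{\kappa^2}n\sum_k\mathbb E|W_k-U_{t,k}(W_k)|^2 .$$

*Upper bound.* Take $b\in\mathcal B$ with nonempty cells. We claim that the class contains a map equal to $y_k$ on $N_k=(1-\theta)y_k+\theta K_k(b)$ for every $k$.

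For $\mathcal D_\theta$, take $D_\psi$ with $\psi^*(c)=\max_k(\langle c,y_k\rangle-(|y_k|^2-\omega_k)/2)$. For $\mathcal L_\theta$, note that $c\in K_k(b)$ and $c'\in K_l(b)$ satisfy

$$2\langle c-c',y_l-y_k\rangle=h_{kl}(c)+h_{lk}(c')\le0 .$$

Hence $\operatorname{dist}(N_k,N_l)\ge(1-\theta)|y_k-y_l|$. Now use Kirszbraun's theorem, by which a Lipschitz map on a subset of Euclidean space extends with the same constant (Rockafellar and Wets, 1998, Theorem 9.58).

Such a map satisfies $|D(x)-y_k|\le\operatorname{dist}(x,N_k)/(1-\theta)$, so $(1-\theta)^2J_t(D)/t\le\mathcal E(b)$.

*Lower bound.* An asymptotically optimal family thus has $Q(U_t)\le\inf_{\mathcal B}\mathcal E+o(1)$. By Arzelà–Ascoli, every sequence $t\to0$ has a subsequence with $U_{t,k}\to U_k$ locally uniformly, and then $Q(U_t)\to Q(U)$ by dominated convergence.

The Lipschitz bound on $D_t$ gives $\langle\Gamma_t(x)-\Gamma_t(x'),x-x'\rangle\ge0$. In the limit,

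$$\langle U_k(w)-U_l(w'),y_k-y_l\rangle\ge0 .$$

So $U_k$ takes values in $K_k(b)$, where $b_{kl}=-b_{lk}=\sup_wh_{kl}(U_k(w))$ for $k<l$.

In the class $\mathcal D$, each $\Gamma_t$ is a monotone gradient, hence the gradient of a convex function. The set of pairs $(y_k,U_k(w))$ is then cyclically monotone. By Rockafellar's theorem it lies in the graph of $\partial\psi$ for a convex $\psi$ (Rockafellar and Wets, 1998, Theorem 12.25). In this case we take instead $b_{kl}=\omega_k-\omega_l$ with $\omega_k=|y_k|^2-2\psi(y_k)$.

In both cases $b\in\mathcal B$ and $\inf_{\mathcal B}\mathcal E\ge Q(U)\ge\mathcal E(b)$. Hence $b$ is a minimizer and $U_k=P_{K_k(b)}$.

For any $b,b'$ with nonempty cells, the average of $P_{K_k(b)}$ and $P_{K_k(b')}$ takes values in $K_k((b+b')/2)$. Thus $\mathcal E$ is convex, and strict convexity of $Q$ shows that all its minimizers have the same cells. The limit is therefore independent of the subsequence, and (17) gives (7).

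**Part 2.** It suffices to show that $b=0$ minimizes $\mathcal E$, because the map used in the upper bound can then be taken to be $\hat D_\theta$.

For collinear data, drop all constraints except those between consecutive points. This can only lower $\mathcal E$, and it leaves $\mathcal E(0)$ unchanged. The $i$-th gap then contributes

$$\frac1{2n}\big[F(\kappa\Delta_i+e_i)+F(\kappa\Delta_i-e_i)\big],$$

where $e_i$ is proportional to $b_{i,i+1}$. Since $F$ is convex, this is least at $e_i=0$.

For a regular polygon, average $b$ over the symmetry group. By convexity and invariance, this does not increase $\mathcal E$. Any two vertices are exchanged by a reflection, so the average is both symmetric and antisymmetric, hence zero.

**Part 3.** Let $b^\kappa$ be a minimizer, and let $2\Delta$ be the least distance between training points. Then $\mathcal E(0)\le e^{-\kappa^2(\Delta^2-o(1))/2}$. A cell that fails to contain $\mathbb B(y_k,\Delta/2)$ would cost at least $F(\kappa\Delta/2)/2n$, which is larger for large $\kappa$.

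So eventually each cell contains that ball, and $|b^\kappa_{kl}|\le|y_k-y_l|^2$. Along a subsequence, $b^\kappa\to b^0\in\mathcal B$ and the cells converge locally to $K_k(b^0)$. Suppose these are not the Voronoi cells. Define

$$r=\inf\big\{|c-y_k|:\ k,l\in[n],\ c\in K_k(b^0),\ h_{kl}(c)\ge b^0_{kl}/2>0\big\},$$

with $\inf\emptyset=\infty$. We claim that there are $j$ and $w_0\in\operatorname{int}V_j\setminus K_j(b^0)$ with $|w_0-y_j|<r$. Note that $\operatorname{int}K_k(b^0)$ misses $K_j(b^0)$ whenever $j\ne k$.

- If $r<\infty$, it is attained at some $(k,l,c)$, and $|c-y_l|<r$. Take $w_0\in\operatorname{int}K_k(b^0)$ close to $c$ with a unique nearest point $y_j$. Then $j\ne k$, and the claim follows.
- If $r=\infty$ and no such $w_0$ exists, then $V_j\subset K_j(b^0)$ for every $j$. This forces equality for every $j$, which was excluded.

Compare $b^\kappa$ with $b'=b^\kappa-b^0/2\in\mathcal B$, the midpoint of $b^\kappa$ and $b^\kappa-b^0$. Since $b^\kappa-b^0\to0$, we have $y_k\in K_k(b')$ for large $\kappa$. Fix $r'$ with $|w_0-y_j|<r'<r$.

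If passing to $b'$ increases the distance from $w$ to the $k$-th cell, then $c=P_{K_k(b^\kappa)}(w)$ lies outside $K_k(b')$. So $b^\kappa_{kl}-b^0_{kl}/2<h_{kl}(c)\le b^\kappa_{kl}$ for some $l$. By compactness and the definition of $r$, this implies $|w-y_k|\ge|c-y_k|\ge r'$ for large $\kappa$. All such increases add at most $e^{-\kappa^2(r'^2-o(1))/2}$ to $\mathcal E$.

For $w$ near $w_0$ and large $\kappa$, we have $w\in K_j(b^\kappa-b^0)$, while $\operatorname{dist}(w,K_j(b^\kappa))$ is bounded away from zero. The midpoint of $w$ and $P_{K_j(b^\kappa)}(w)$ lies in $K_j(b')$, so this distance is at least halved. This lowers $\mathcal E$ by at least $e^{-\kappa^2(|w_0-y_j|^2+o(1))/2}$. Hence $\mathcal E(b')<\mathcal E(b^\kappa)$ for large $\kappa$, a contradiction. $\square$

## D Proof of Theorem 4

We index trajectories and denoisers by $\theta=\kappa\sqrt t$. The minimizer $D^*_{t,\theta}$ is continuous in $(t,\theta)$. This follows from compactness, uniqueness and the identity $\mathcal D_{\theta'}=\frac{1-\theta}{1-\theta'}\mathcal D_\theta$. So in both parts the ODE is well posed for $t>0$.

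**Lemma 10.** *Suppose $D_\theta\in\mathcal L_\theta$ and $|D_\theta(y_j)-y_j|\le M\theta$ for all $j$ and $0<\theta\le\theta_0$. Let $u=\sum_j\pi_jy_j$ be a convex combination, let $c\in\mathbb R^d$, and put*

$$\bar x_\theta=(1-\theta)u+\theta c,\qquad e(\theta)=|D_\theta(\bar x_\theta)-u|/\theta .$$

*The solution of (1) with $x_{\theta_0}=\bar x_{\theta_0}$ satisfies*

$$\sup_{0<\theta\le\theta_0}|x_\theta-\bar x_\theta|\le\frac1{1-\theta_0}\int_0^{\theta_0}e(\theta)\,d\theta,\qquad e(\theta)\le C\Big(1+\sqrt{\frac{1-\max_j\pi_j}\theta}\Big).$$

*Here $C$ depends only on $S$ and on upper bounds for $M$, $|c|$ and $1/(1-\theta_0)$.*

*Proof.* We have $\theta\,dx/d\theta=x-D_\theta(x)$ and $\theta\,d\bar x/d\theta=\bar x-u$. The Lipschitz constant of $D_\theta$ exceeds one by at most $\theta/(1-\theta)$. So, almost everywhere,

$$-\frac d{d\theta}|x_\theta-\bar x_\theta|\le\frac{|x_\theta-\bar x_\theta|}{1-\theta}+e(\theta).$$

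Grönwall's inequality gives the first bound.

The map $T=(1-\theta)D_\theta$ is $1$-Lipschitz, and $|T(y_j)-y_j|\le C\theta$. The variance identity gives

$$\begin{aligned}
\Big|T(u)-\sum_j\pi_jT(y_j)\Big|^2&=\sum_j\pi_j|T(u)-T(y_j)|^2-\tfrac12\sum_{i,j}\pi_i\pi_j|T(y_i)-T(y_j)|^2\\
&\le\tfrac12\sum_{i\ne j}\pi_i\pi_j\big(|y_i-y_j|^2-|T(y_i)-T(y_j)|^2\big)\\
&\le C\theta\,(1-\max_j\pi_j).
\end{aligned}$$

Both $|\sum_j\pi_jT(y_j)-u|$ and $|D_\theta(\bar x_\theta)-T(u)|$ are at most $C\theta$. The second bound follows. $\square$

**Part 1.** By (12) and $J_t(D^*_{t,\theta})\le dt$, Lemma 10 applies with a single $M$ for all $\kappa\ge1$. Take $u,c$ from (4), so that $\bar x=\hat x$ and $u=\hat D_\theta(\hat x_\theta)$. For each fixed $\theta$, the time $t=\theta^2/\kappa^2$ tends to zero as $\kappa\to\infty$. Theorem 1 then gives $e(\theta)\to0$, uniformly over bounded sets of starting points. Since $e(\theta)\le C(1+\theta^{-1/2})$, dominated convergence concludes the proof.

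**Part 2.** Here $J_t(D_t)=O(t)$, so (12) again provides $M$. Put

$$w=y_k+z/\kappa,\qquad c=P_{K_k}(w),\qquad\xi=w-c,\qquad u=y_k+\tfrac{\theta_0}{1-\theta_0}\xi .$$

Then $\bar x_{\theta_0}=y_k+\sqrt{t_0}z$. The vector $\xi$ is normal to the polyhedron $K_k$ at $c$, so it is a nonnegative combination of the vectors $y_l-y_k$. For small $\theta_0$, the point $u$ is therefore a convex combination of $S$ with $1-\pi_k=O(\theta_0)$.

Write $\theta=\lambda\theta_0$ with $\lambda\in(0,1]$. Then $\bar x_\theta=(1-\theta)y_k+\theta w_\theta$, where

$$w_\theta=c+\frac{1-\theta}{\lambda(1-\theta_0)}\xi,\qquad\text{and}\qquad e(\theta)=\frac{|U_{t,k}(w_\theta)-c|}{1-\theta}.$$

For fixed $\lambda$ and $\theta_0\to0$, we have $w_\theta\to c+\xi/\lambda$, whose projection onto $K_k$ is $c$. By Theorem 2, $e(\lambda\theta_0)\to0$. Lemma 10 bounds it by $C(1+\lambda^{-1/2})$. Dominated convergence gives $\sup_\theta|x_\theta-\bar x_\theta|=o(\theta_0)$, so $x_0=u+o(\theta_0)=y_k+\theta_0\xi+o(\theta_0)$. $\square$

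## E Proofs of Propositions 5 and 6 and Corollary 7

Let $(u,c)$ be the decomposition (4) of $y_k+\sqrt{t_0}Z$ at $\theta_0$, so that $\hat x_0=u$. The decomposition of $y_k$ is $(y_k,y_k)$. Hence (11) gives

$$\operatorname{dist}(c,S)\le|c-y_k|\le|Z|/\kappa.\tag{18}$$

**Proposition 5.** The preimage of $\operatorname{relint}\sigma$ under $\hat D_{\theta_0}$ is $(1-\theta_0)\operatorname{relint}\sigma+\theta_0\sigma^*$. The two summands are orthogonal, so a change of variables gives (9).

If $u\in\operatorname{relint}\sigma$, then $c\in\sigma^*$, and (18) forces $|Z|\ge\kappa r_\sigma$. This is the upper bound.

The closure of the preimage is a full-dimensional polyhedron independent of $\kappa$. It contains $(1-\theta_0)y_j+\theta_0c'$, where $y_j$ is a vertex of $\sigma$ and $c'$ attains $r_\sigma$. That point is at distance $\theta_0r_\sigma$ from $y_j$. As $t_0=\theta_0^2/\kappa^2$, the polyhedron has $p_{t_0}^{(n)}$-mass at least $e^{-\kappa^2(r_\sigma^2+o(1))/2}$. $\square$

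**Proposition 6.** Write $u=\sum_j\pi_jy_j$ over the points nearest to $c$. By (18),

$$v:=\sum_j\pi_j|y_j-u|^2\le\sum_j\pi_j|y_j-c|^2\le|Z|^2/\kappa^2<\rho^2 .$$

So $\delta=\operatorname{dist}(u,\mathcal M)<\rho$. Assume $\delta>0$, and let $p$ be the point of $\mathcal M$ nearest to $u$. The open ball of radius $\rho$ centered at $o=p+\rho(u-p)/\delta$ misses $\mathcal M$ (Federer, 1959, Theorem 4.8). Therefore

$$\rho^2\le\sum_j\pi_j|y_j-o|^2=(\rho-\delta)^2+v,$$

which gives $\rho\delta\le\delta(2\rho-\delta)\le v$. $\square$

**Corollary 7.** The Delaunay faces are the vertices, the sides and the filled polygon. The last has dual face $\{0\}$ and $r_\sigma=1$. In the plane, $\mathbb P(|Z|\ge\kappa)=e^{-\kappa^2/2}$, so part 1 follows from Proposition 5.

For part 2, Theorem 2 gives $K_k=V_k$, a wedge with apex $0$. If $|z|<\kappa$, then $|P_{V_k}(w)-y_k|\le|z|/\kappa<1$, so the projection is not the apex. Hence $\xi_k(z)$ is zero or points from $y_k$ toward an adjacent vertex. Also, $\xi_k(z)\ne0$ exactly when $w\notin V_k$. This holds whenever $w$ lies beyond the bisector with a given adjacent vertex, which is at distance $\sin(\pi/n)$ from $y_k$. Both claims now follow from part 2 of Theorem 4. $\square$
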